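\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\step}{\mathrm{step}}
\newcommand{\win}{\mathrm{win}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\gate}{\mathrm{gate}}
\newcommand{\bad}{\mathrm{bad}}
\newcommand{\off}{\mathrm{off}}

\title{\bf Smoothed complexity of stability verification for systems controlled by neural networks: lower bounds on degree and time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work shows that a small random perturbation of the data does not make stability verification of neural network controllers tractable. We construct a linear system with $n$ states and a ReLU controller with $O(n)$ neurons, and add Gaussian noise of a suitable inverse-polynomial size to every entry of the plant matrices, every weight and every bias, zeros included. With probability tending to one, the perturbed loop has a globally exponentially stable equilibrium and the following statements hold. First, every polynomial Lyapunov function on the cube $[-800,800]^n$ has degree doubly exponential in $n$, even if it may depend on the outputs of the neurons, and every ReLU Lyapunov function on this cube has exponentially many neurons. Second, a doubly exponentially small change of one bias destroys stability, and any given sound algorithm based on real arithmetic and comparisons needs exponentially many operations to certify the loop. Finally, Lyapunov functions of doubly exponential degree, and of exponential network size, do exist on the cube. A variant with three states requires a degree exponential in the number of neurons.
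\end{abstract}

\section{Introduction}
A neural network controller intended for a safety-critical system should come with a stability certificate. Korda~\cite{korda} searches for one by semidefinite programming (SDP), in the form of a Lyapunov function that is polynomial in the state and in the outputs of the neurons. He proves that, under a smoothness assumption, a polynomial Lyapunov function exists on compact sets. He also deduces from~\cite{bbkt} that stability of a linear system with a ReLU controller is undecidable. Since his SDPs nevertheless certified all the stable random instances he tried, he suggests that smoothed or average-case analysis may describe the problem better than the worst case does.

There is a good reason to expect smoothed analysis~\cite{st} to help. The reduction in~\cite{bbkt} uses exactly tuned coefficients, and for many numerical problems a random perturbation moves the data a polynomial distance away from the ill-posed instances~\cite{bc}. One might therefore hope that a perturbed stable loop has a reasonable stability margin, and hence a Lyapunov function of reasonable complexity.

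We show that neither hope is justified, even when the plant is perturbed together with the network. We construct a box of inverse-polynomial radius in the space of \emph{all} parameters with two properties. All but a doubly exponentially small fraction of its loops are exponentially stable, and each of its loops is doubly exponentially close to an unstable one. In the state space, this forces every Lyapunov function to oscillate a doubly exponential number of times.

Earlier work gives stable polynomial vector fields without polynomial Lyapunov functions~\cite{akp,lf} and worst-case degree bounds for switched linear systems~\cite{aj} and polynomial vector fields~\cite{zzg}. These are not bounds under a prescribed amount of noise. The closest work on smoothing that we know of is~\cite{solt}, which proves hardness of exact verification of a ReLU network under parameter noise. Our results concern closed-loop stability and use no complexity-theoretic assumption. The construction combines finite-time versions of two ideas from smooth dynamics: the overlapping contractions behind the blenders of Bonatti and D\'iaz~\cite{bd}, and the fact, used by Palis and Takens~\cite{pt}, that two thin sets are disjoint for most translations. Deriving lower bounds by counting connected components is a classical method~\cite{benor}.

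Our contributions are listed below. Each holds with probability tending to one for the Gaussian perturbation of the constructed loop, and the Lyapunov functions are required to be valid on a specified cube.
\begin{itemize}
\item A lower bound of $2^{3^{n-3}/(13n)}$ on the degree of the Lyapunov function in the SDPs of~\cite{korda}, for an exponentially stable loop with $n$ states and $O(n)$ neurons. With three states and $O(N)$ neurons the bound is $2^{\Omega(N)}$.
\item Lower bounds of $\Omega(3^n)$ on the size of a ReLU Lyapunov function of any depth, and on the number of arithmetic operations and comparisons of any sound verification algorithm.
\item A converse result for the same loops, giving a polynomial Lyapunov function of degree $n^{O(3^n)}$ and a ReLU one of size $O(n3^n)$.
\end{itemize}

\section{Problem setting}
We consider the closed loop
\begin{equation}\label{eq:cl}
x^+=F(x)=Ax+B\psi(x),\qquad \psi(x)=W_L\rho(\ldots\rho(W_1x+b_1)\ldots)+b_L,
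\end{equation}
where $x\in\Rb^n$ and $\rho(a)=\max(a,0)$ acts componentwise. The vector $\theta$ collects all entries of $A$, $B$, $W_i$ and $b_i$. We write $\theta(s)$ for the result of adding $s$ to the first entry of the output bias $b_L$. The symbol $|\cdot|$ denotes the maximum norm and the induced matrix norm.

Perturbing the biases moves the equilibrium, so we do not require it to be the origin.

\begin{definition}[Stability]
The loop~(\ref{eq:cl}) is stable if it has a globally asymptotically stable equilibrium $x^\star$, and unstable otherwise. It is exponentially stable if there are $K>0$ and $\mu<1$ such that $|x_t-x^\star|\le K\mu^t|x_0-x^\star|$ along all trajectories.
\end{definition}

\begin{definition}[Lyapunov function]
A Lyapunov function on $\mathbf X\subset\Rb^n$ is a continuous $V:\Rb^n\to\Rb$ with $V(F(x))<V(x)$ for all $x\in\mathbf X$ such that $F(x)\ne x$. It is a lifted polynomial of degree $d$ if it is a polynomial of degree $d$ in $x$, $\psi(x)$ and the outputs $\lambda(x)$ of the hidden neurons.
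\end{definition}

A feasible point of the stability SDP of~\cite{korda}, centered at an equilibrium and posed globally or on $\mathbf X$, yields a lifted polynomial Lyapunov function on $\mathbf X$. Our definition asks for no positivity, no decrease rate and no bound on the coefficients, which makes the lower bounds stronger.

The construction depends on an integer $k\ge1$ and a positive multiple $q$ of three. We set
\[
n=k+2,\quad N=kq,\quad T=q^k/3,\quad R=10q+50,\quad \mathbf X=[-10R,10R]^n.
\]
The network will have $O(N)$ neurons. Note that $N\le3T$ and $n=O(\log T)$. Throughout, $T$ exceeds a sufficiently large absolute constant, and all constants in $O(\cdot)$ are absolute.

\section{A family of closed loops}
The state is $x=(\xi,\eta,z)\in\Rb\times\Rb\times\Rb^k$. The vector $z$ is a clock of period $3T$. The scalar $\eta$ follows a tent map, so its sign supplies one bit at each step. A state that leaves the intended range is sent to a neighborhood of the equilibrium.

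Each period has three phases of length $T$. The first squeezes $\xi$ into a very short interval. The second uses the signs of $\eta$ to scatter this interval to many finely spaced positions. The third expands $\xi$, and only a union of very short intervals survives it. For most parameters the scattered intervals miss the surviving ones, so the loop is stable. However, the two families are interlaced, and a Lyapunov function has to tell them apart.

\subsection{The nominal loop}
The nominal plant is $A=0$, $B=I$. The controller is assembled from
\begin{align*}
\sat_h(a)&=\rho(a+h)-\rho(a-h)-h,\\
\step(a)&=\rho(2a+\tfrac12)-\rho(2a-\tfrac12),\\
\win(a)&=\step(a+\tfrac32)-\step(a-\tfrac32),\\
\gate(p,a)&=\rho(a-3+6p)-3p.
\end{align*}
The function $\step$ rises from $0$ to $1$ on $[-\frac14,\frac14]$. The function $\win$ takes values in $[0,1]$, equals $1$ for $|a|\le\frac54$ and vanishes for $|a|\ge\frac74$. For $p\in\{0,1\}$ and $|a|\le2$ we have $\gate(p,a)=pa$.

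The first layer applies $\sat_{10q}$ to each coordinate of $x$. From the saturated coordinates the network computes, for $i=1,\ldots,k$ and with $\kappa_0=1$,
\begin{align*}
r_i&=\textstyle\sum_{j=1}^{q-1}\step(z_i-10j+5),\\
\kappa_i&=\step\big(r_1+\cdots+r_i-i(q-1)+\tfrac12\big),\\
p_j&=\step(r_k-jq/3+\tfrac12),\qquad j=1,2,\\
\bad&=1-\win(\xi)+\textstyle\sum_{i=1}^k\big(1-\sum_{j=0}^{q-1}\win(z_i-10j)\big),\\
\off&=\step(-\eta-\tfrac32),
\end{align*}
and then
\begin{align*}
G_{z_i}&=10(r_i+\kappa_{i-1}-q\kappa_i)+\sat_4\big(100(z_i-10r_i)\big),\\
G_\eta&=50-100\rho(\eta)-100\rho(-\eta),\\
G_\xi&=\gate\big(1-p_1,\tfrac1{32}\xi\big)+\gate\big(p_1-p_2,\tfrac23\xi+\tfrac3{10}(2\,\step(\eta)-1)\big)\\
&\quad+16p_2-32\rho(\xi-3+3p_2)-32\rho(-\xi-3+3p_2).
\end{align*}
The signals $\bad$ and $\off$ are nonnegative, and every $G_j$ is at most $R$. The outputs are
\begin{equation}\label{eq:out}
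\begin{aligned}
\psi^0_\eta&=\rho\big(G_\eta+4-(R+5)\,\bad\big)-4,\\
\psi^0_j&=\rho\big(G_j+4-(R+5)\,\off\big)-4,\qquad j\in\{\xi,z_1,\ldots,z_k\}.
\end{aligned}
\end{equation}
In particular $|\psi^0|\le R$.

All signals after the first layer are bounded. A signal $a$ that skips a layer is carried by $\rho(a+h)-h$ with $h\ge\sup|a|+1$. We obtain a network of the form~(\ref{eq:cl}) with $O(1)$ layers, $O(N)$ neurons and parameters of size $N^{O(1)}$. Its last hidden layer consists of the $n$ neurons in~(\ref{eq:out}). We regard the layers as fully connected, with weight zero on the unused connections, and denote the parameter vector by $\theta^0$.

For $0\le t<3T$, let $c_t\in\Rb^k$ be ten times the vector of base-$q$ digits of $t$, least significant first, and let $c_{3T}=c_0=0$. If $|z-c_t|\le2$, then the $r_i$ are these digits and the $\kappa_i$ are the carries produced by adding one. Hence
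\begin{equation}\label{eq:clock}
G_z=c_{t+1}+\sat_4\big(100(z-c_t)\big).
\end{equation}
Moreover, $p_j$ equals one if $t\ge jT$ and zero otherwise. At clock value $t$ we use the local coordinates $(\xi,w)$ with $w=(\eta,z-c_t)$. We define
\begin{align*}
Q_t&=\{x\mid|\xi|\le1,\ |w|\le1\},\\
U_t&=\{x\mid|\xi|\le2,\ |\eta|\le1,\ |z-c_t|\le2\},\qquad U=\textstyle\bigcup_tU_t,\\
Z&=\{x\in\mathbf X\mid\eta\le-2\}.
\end{align*}
Outside $U$ we have $\bad\ge1$ or $G_\eta<-50$, so
\begin{equation}\label{eq:kill}
\psi^0_\eta(x)=-4\quad\text{for all }x\notin U.
\end{equation}
On $Z$, the arguments of all neurons in~(\ref{eq:out}) are at most $-1$.

A \emph{branch} at time $t$ is specified by a sign $\alpha=\pm1$ and, if $t\ge2T$, by a second sign $\beta=\pm1$. Its nominal map $\Phi^0$ is the affine map
\[
\eta^+=50-100\alpha\eta,\qquad z^+-c_{t+1}=100(z-c_t),
\]
\[
\xi^+=\begin{cases}\frac1{32}\xi,&0\le t<T,\\[2pt] \frac23\xi+\frac3{10}\alpha,&T\le t<2T,\\[2pt] 16-32\beta\xi,&2T\le t<3T.\end{cases}
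\]
Its \emph{domain} is the box defined by $|w^+|\le3$ together with $|\xi|\le1$ if $t<2T$, or $|\xi^+|\le3$ if $t\ge2T$. The domain lies in $Q_t$. On it, $|\eta-\alpha/2|\le0.03$ and $|z-c_t|\le0.03$, and in the third phase $|\xi-\beta/2|\le3/32$. Substitution in the formulas above shows that, on the domain, $\psi^0=\Phi^0$ and the argument of every neuron has modulus at least $\frac14$.

\subsection{Perturbed loops}
Set $\delta=10^{-4}$.

\begin{lemma}\label{lem:pert}
There is an absolute constant $C$ such that, with $\epsilon=N^{-C}$, every $\theta$ with $|\theta-\theta^0|\le2\epsilon$ has the following properties:
\begin{enumerate}
\item $|A|\le\delta$ and $|B-I|\le\delta$. Also, $|F(x)-\psi^0(x)|$ is at most $\delta$ on $\mathbf X$ and at most $\delta|x|$ outside $\mathbf X$.
\item The controller $\psi$ is constant on $Z$.
\item On the domain of each branch, $F$ agrees with an invertible affine map $\Phi=\Phi^0+E$, where $E$ is $\delta$-Lipschitz and $|E|\le\delta$ on $Q_t$.
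\end{enumerate}
\end{lemma}
\begin{proof}
There are boundedly many matrices and bias vectors. Each has norm $N^{O(1)}$ and changes by $O(N\epsilon)$ in norm. Since $\rho$ is $1$-Lipschitz, induction over the layers shows that the arguments of all neurons, and $F(x)$ itself, change by at most $\epsilon N^{O(1)}(1+|x|)$. For large $C$ this proves the first claim. It also shows that the last hidden layer remains zero on $Z$, which proves the second.

For the same reason, the argument of each neuron keeps its nominal sign throughout the domain of a branch. So $F$ is affine there. Its linear part is $A+BW_LD_{L-1}\cdots D_1W_1$ with fixed diagonal $0$--$1$ matrices $D_i$, and this changes by at most $\epsilon N^{O(1)}$. The bounds on $E$ follow for large $C$. Finally, $(\Phi^0)^{-1}$ is $32$-Lipschitz and $32\delta<1$, so $\Phi$ is invertible.
\end{proof}

\medskip
Our results concern the box
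\[
\Theta=\{\theta\mid|\theta-\theta^0|\le\epsilon\}.
\]
The remaining lemmas of this section hold whenever $|\theta-\theta^0|\le2\epsilon$. The first one constructs trajectories backward in time.

\begin{lemma}\label{lem:pre}
Let $\Phi$ be a branch at time $t$ and let $x'=(\xi',w')\in Q_{t+1}$.
\begin{enumerate}
\item If $t\ge2T$, then $\Phi^{-1}(x')$ lies in the domain of the branch and has $|\xi|\le0.6$.
\item The same holds for $T\le t<2T$, provided that $0\le\alpha\xi'\le0.6$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $x\mapsto(\Phi^0)^{-1}(x'-E(x))$ sends $Q_t$ into the part of the domain where $|\xi|\le0.6$. Indeed, the local coordinates of $x'-E(x)$ have modulus at most $1+\delta$, and in the second case the resulting $|\xi|$ is at most $\frac32(0.3+\delta)$. By Brouwer's theorem the map has a fixed point, and this point is $\Phi^{-1}(x')$.
\end{proof}

\subsection{Propagation of hyperplanes}
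A \emph{wall} at time $t$ is an affine function $\ell(x)=\xi-\varphi(w)$ such that $\varphi$ is $0.1$-Lipschitz. It is \emph{proper} if $|\varphi(w)|\le1$ whenever $|w|\le1$.

\begin{lemma}\label{lem:wall}
Let $\ell$ be a wall and $\Phi$ a branch at time $t$, and let $a^0$ be the coefficient of $\xi$ in the nominal formula for $\xi^+$.
\begin{enumerate}
\item There is a wall $\ell'$ at time $t+1$ such that $\ell'\circ\Phi=a\ell$, where $|a-a^0|\le2\delta$.
\item If $t<2T$ and $\ell$ is proper, then $\ell'$ is proper, and $\Phi^{-1}$ maps $Q_{t+1}\cap\{\ell'=0\}$ into the domain of the branch.
\end{enumerate}
\end{lemma}
\begin{proof}
The linear part of $\Phi$ maps a vector $\Delta=(\Delta\xi,\Delta w)$ to one satisfying
\begin{equation}\label{eq:diff}
|\Delta\xi^+-a^0\Delta\xi|\le\delta|\Delta|,\qquad|\Delta w^+|\ge100|\Delta w|-\delta|\Delta|.
\end{equation}
If $\Delta$ is parallel to $\{\ell=0\}$, then $|\Delta\xi|\le0.1|\Delta w|$. Thus $|\Delta\xi^+|\le4|\Delta w|$ and $|\Delta w^+|\ge99|\Delta w|$. The image of $\{\ell=0\}$ is therefore the zero set of a wall $\ell'=\xi-\varphi'(w)$, and $\ell'\circ\Phi$ is a multiple $a\ell$ of $\ell$. Evaluating the linear parts at $\Delta=(1,0)$ gives $|a-a^0|\le1.1\delta$.

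For the second claim, fix $|w'|\le1$. The $w$-component $\Phi^0_w$ of $\Phi^0$ depends only on $w$. The map
\[
w\mapsto(\Phi^0_w)^{-1}\big(w'-E_w(\varphi(w),w)\big)
\]
sends the unit cube into itself and hence has a fixed point $w$. The point $(\varphi(w),w)$ lies in the domain, and its image is $(\varphi'(w'),w')$. In particular $|\varphi'(w')|\le\frac23+\frac3{10}+\delta<1$.
\end{proof}

\medskip
An \emph{itinerary} is a choice of branches $\Phi_i,\Phi_{i+1},\ldots$ at consecutive times. Its walls are defined by $\ell_i(x)=\xi$ and $\ell_{t+1}\circ\Phi_t=a_t\ell_t$. In the three phases we have, respectively,
\begin{equation}\label{eq:mult}
0<a_t\le\tfrac1{31},\qquad0<a_t\le0.7,\qquad|a_t|\ge31.
\end{equation}
The next lemma says that the walls are finely spaced at the end of the second phase.

\begin{lemma}\label{lem:dense}
For every $x\in Q_{2T}$ with $|\xi|\le0.6$ there is an itinerary $\Phi_0,\ldots,\Phi_{2T-1}$ such that $|\ell_{2T}(x)|\le2\cdot0.7^T$.
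\end{lemma}
\begin{proof}
Apply the second part of Lemma~\ref{lem:pre} $T$ times, always choosing $\alpha$ to match the sign of the current $\xi$. This selects the branches of the second phase and a preimage $x'\in Q_T$ of $x$. Choose the first $T$ branches arbitrarily. Since $\ell_T$ is proper, $|\ell_T(x')|\le2$, and~(\ref{eq:mult}) gives the claim.
\end{proof}

\medskip
Replacing $\theta$ by $\theta(s)$ adds $sv$ to $F$ and to every branch map, where $v$ is the first column of $B$. The last lemma measures the effect of this shift over one period.

\begin{lemma}\label{lem:shift}
Let $i\in\{0,1\}$, let $\Phi_i,\ldots,\Phi_{3T-1}$ be an itinerary for $\theta$, and put
\[
\Pi_-=\prod_{t=i}^{2T-1}a_t,\qquad\Pi_+=\prod_{t=2T}^{3T-1}a_t.
\]
Then $0<\Pi_-\le31^{-T}$ and $|\Pi_+|\ge31^T$. There is a number $\Gamma\ge0.9$ such that, for every $s$ and every sequence with $x_{t+1}=\Phi_t(x_t)+sv$,
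\begin{equation}\label{eq:shift}
\ell_{3T}(x_{3T})/\Pi_+=\Pi_-\xi_i+\Gamma s.
\end{equation}
\end{lemma}
\begin{proof}
The bounds on $\Pi_\pm$ follow from~(\ref{eq:mult}) and $31\cdot0.7^T\le1$. We have $\ell_{t+1}(x_{t+1})=a_t\ell_t(x_t)+sd_t$, where $d_t$ is the value of the linear part of $\ell_{t+1}$ at $v$. Since $|B-I|\le\delta$, we have $|d_t-1|\le2\delta$. Solving the recurrence gives~(\ref{eq:shift}) with
\[
\Gamma=\sum_{t=i}^{2T-1}d_t\prod_{j=t+1}^{2T-1}a_j+\sum_{t=2T}^{3T-1}d_t\prod_{j=2T}^{t}a_j^{-1}.
\]
All terms of the first sum are positive, and the last one is at least $0.99$. The second sum has modulus at most $1.01/30$.
\end{proof}

\section{Stability analysis}
Call $\theta\in\Theta$ \emph{good} if no trajectory has $6T+1$ consecutive states in $\mathbf X\setminus Z$. The set of good parameters is semialgebraic, hence measurable.

\begin{theorem}\label{thm:stable}
Let $\theta\in\Theta$.
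\begin{enumerate}
\item If $\theta$ is good, then the loop is exponentially stable, and all trajectories satisfy
\begin{equation}\label{eq:decay}
|x_t-x^\star|\le11R\,\min\{1,2^{6T-t}\}\,|x_0-x^\star|.
\end{equation}
\item The set of $s$ for which $\theta(s)$ lies in $\Theta$ and is not good has Lebesgue measure at most $2^{-T/2}$.
\item There is an $s$ with $|s|\le2^{-T/3}$ for which the loop $\theta(s)$ has an orbit of least period $3T$ and is therefore unstable.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part 1.} By Lemma~\ref{lem:pert}, the set $\mathbf X$ is invariant. On $Z$ the map $F$ is affine with linear part $A$, and its values are within $\delta$ of $(-4,\ldots,-4)$. So $Z$ is invariant and contains an equilibrium $x^\star$, and every step from $Z$ at least halves the distance to $x^\star$. The same holds for steps from outside $\mathbf X$, where
\[
|F(x)-x^\star|\le R+\delta|x|+5\le\tfrac12|x-x^\star|.
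\]
The remaining steps start in $\mathbf X\setminus Z$. They are consecutive and there are at most $6T$ of them. The distance to $x^\star$ is at least $1$ before the first of them and at most $11R$ after each. This proves~(\ref{eq:decay}).

\emph{Part 2.} Suppose that $\theta(s)\in\Theta$ is not good. By~(\ref{eq:kill}), every state of $\mathbf X\setminus U$ is mapped into $Z$, so some trajectory has $6T$ consecutive states in $U$. On $U$ we have $\off=0$. If a state lies in $U_t$ and its successor lies in $U$, then~(\ref{eq:clock}) shows that the successor lies in $U_{t+1}$ and that $|100(z-c_t)|\le2+\delta$. The clock therefore advances by one at each step. After relabeling we obtain a trajectory $x_0,\ldots,x_{3T}$ with $x_t\in U_t$.

We claim that $x_t$ lies in the domain of a branch for $1\le t<3T$. We have $|\xi_1|\le\frac2{32}+\delta$, and induction gives $|\xi_t|\le1$ for $1\le t<2T$. For $2T\le t<3T$, the bound $|\xi_{t+1}|\le2$ forces $|G_\xi(x_t)|\le2+\delta$, and hence $|\xi_t|\le1$ again. In all these cases $\bad=0$, so $|\eta_{t+1}|\le1$ forces $|G_\eta(x_t)|\le1+\delta$. This proves the claim.

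Thus~(\ref{eq:shift}) holds with $i=1$ for one of at most $2^{3T}2^T=16^T$ itineraries of $\theta$. For a fixed itinerary, the values of $\ell_{3T}$ on $U_{3T}$ lie in an interval of length $4.4$ that does not depend on $s$. Since $|\xi_1|\le1$, the number $s$ is confined to an interval of length at most $(4.4+2)31^{-T}/0.9$. The total measure is at most $8(16/31)^T\le2^{-T/2}$.

\emph{Part 3.} Choose any branches for the third phase, and pull back the point $0\in Q_{3T}$ along them to a point $g\in Q_{2T}$ using Lemma~\ref{lem:pre}. Complete the itinerary by applying Lemma~\ref{lem:dense} to $g$. For $y$ in the cube $\Sigma=Q_0\cap\{\xi=0\}$, define
\[
s(y)=\frac{\ell_{3T}(y)}{\Gamma\,\Pi_+}.
\]
We have $\ell_{3T}(0)/\Pi_+=\ell_{2T}(g)$ and $|\ell_{3T}(y)-\ell_{3T}(0)|\le0.1$. Therefore
\[
|s(y)|\le(2\cdot0.7^T+31^{-T})/0.9\le2^{-T/3}\le\epsilon,
\]
and all the lemmas apply to $\theta(s(y))$.

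Starting from $x_{3T}=y$, define $x_{3T-1},\ldots,x_0$ by inverting the affine maps $\Phi_t+s(y)v$. Equation~(\ref{eq:shift}) with $i=0$ gives $\xi_0=0$. We check that this sequence is a trajectory of the loop $\theta(s(y))$. By Lemma~\ref{lem:pre}, the points $x_{2T},\ldots,x_{3T-1}$ lie in their domains. Since $\xi_0=0$, the point $x_{2T}\in Q_{2T}$ is a zero of the wall at time $2T$ of this itinerary, computed for $\theta(s(y))$. Repeated use of the second part of Lemma~\ref{lem:wall} then puts $x_{2T-1},\ldots,x_0$ in their domains.

In particular, $y\mapsto x_0$ is a continuous map of $\Sigma$ into itself. A fixed point $y$ gives the required periodic orbit of $\theta(s(y))$.
\end{proof}

\subsection{Lower bounds for Lyapunov functions}
The next result holds for every loop in the box. It is not vacuous for the good ones, as Section~\ref{sec:conv} will show.

\begin{theorem}\label{thm:comp}
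Let $\theta\in\Theta$ and let $V$ be a Lyapunov function on $\mathbf X$. Then, for some $c'\in\Rb$, the set $\{x\in Q_{2T}\mid V(x)\ge c'\}$ has at least $2^{T/12}$ connected components.
\end{theorem}
\begin{proof}
Let $c$ be the maximum of $V$ on $Q_0=Q_{3T}$, attained at $y$. Consider any itinerary starting at time $0$. By Lemma~\ref{lem:wall}, every zero of $\ell_{2T}$ in $Q_{2T}$ is reached by a trajectory passing through $Q_0,\ldots,Q_{2T}$. Consequently
\begin{equation}\label{eq:low}
V<c\quad\text{on }Q_{2T}\cap\{\ell_{2T}=0\}.
\end{equation}

Put $j=\lceil T/12\rceil$. For each word $\omega\in\{\pm1\}^j$, select branches for the third phase by taking the first $j$ signs $\beta$ from $\omega$ and setting all other signs to $+1$. Lemma~\ref{lem:pre} gives a point $g_\omega\in Q_{2T}$ with $|\xi|\le0.6$ whose trajectory follows these branches to $y$. Hence $c'=\min_\omega V(g_\omega)>c$. In view of~(\ref{eq:low}), it suffices to show that any two of these points are strictly separated by the zero set of some $\ell_{2T}$.

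Take two distinct words, and let $\Delta$ be the difference of the two trajectories. At the first time at which their branches differ, $|\Delta\xi|\ge0.8$ and $|\Delta w|\le0.06$. Before that they share at most $j-1$ branches. Along a shared branch, $|\Delta w^+|\le|\Delta\xi^+|$ implies $|\Delta w|\le|\Delta\xi|$, since otherwise~(\ref{eq:diff}) would give
\[
|\Delta w^+|\ge99|\Delta w|>33|\Delta w|\ge|\Delta\xi^+|.
\]
It then follows from~(\ref{eq:diff}) that $|\Delta\xi|\ge|\Delta\xi^+|/33$. At time $2T$ we therefore have $|\Delta w|\le|\Delta\xi|$ and $|\Delta\xi|\ge33^{-j}$.

Apply Lemma~\ref{lem:dense} to the midpoint $\bar x$ of the two points. The resulting wall takes the values $\ell_{2T}(\bar x)\pm h$ at these points, where
\[
h\ge0.45\cdot33^{-j}>2\cdot0.7^T\ge|\ell_{2T}(\bar x)|.
\]
The middle inequality holds for large $T$ because $0.7\cdot33^{1/12}<0.94$. The two values thus have opposite signs.
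\end{proof}

\medskip
To pass to degrees we use Milnor's bound~\cite{milnor} in the following form. A subset of $\Rb^n$ defined by non-strict polynomial inequalities whose degrees sum to $D$ has at most $(D+2)^n$ connected components.

\begin{corollary}\label{cor:deg}
Let $\theta\in\Theta$ and let $V$ be a Lyapunov function on $\mathbf X$.
\begin{enumerate}
\item If $V$ is a lifted polynomial of degree $d$, then $d\ge2^{T/(13n)}$.
\item If $V$ is computed by a ReLU network of any depth, then this network has at least $T/12$ neurons.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $H=O(N)$ be the number of neurons of the controller. An arrangement of $H$ hyperplanes divides $\Rb^n$ into at most $(H+1)^n$ regions. Applying this layer by layer, we cover $\Rb^n$ by at most $(H+1)^{nL}$ closed polyhedra, each defined by at most $H$ inequalities, on which $\lambda$ and $\psi$ are affine. On each of them $V$ is a polynomial of degree at most $d$. Theorem~\ref{thm:comp} and Milnor's bound give
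\[
2^{T/12}\le(H+1)^{nL}(d+H+2n+2)^n.
\]
Since $L=O(1)$, $H=O(T)$ and $n=O(\log T)$, the first claim follows for large $T$.

A network with $S$ neurons is affine on each of at most $2^S$ polyhedra covering $\Rb^n$. The set in Theorem~\ref{thm:comp} meets each of them in a convex set, so $2^S\ge2^{T/12}$.
\end{proof}

\subsection{Converse result}\label{sec:conv}
We now show that good loops satisfy the hypothesis of the converse theorem of~\cite{korda}, and that Corollary~\ref{cor:deg} is close to sharp for them. The approximation step adapts the weighted approximation argument of~\cite{peet,korda}.

\begin{theorem}\label{thm:conv}
Let $\theta\in\Theta$ be good. Then the inequalities
\begin{equation}\label{eq:lyap}
V(F(x))-V(x)\le-\|x-x^\star\|_2^2,\qquad V(x)\ge\|x-x^\star\|_2^2
\end{equation}
are satisfied on $\Rb^n$ by a smooth function, and on $\mathbf X$ by a polynomial in $x$ of degree $N^{O(T)}$. There is also a Lyapunov function on $\Rb^n$ computed by a ReLU network with $O(NT)$ neurons.
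\end{theorem}
\begin{proof}
Translate the coordinates so that $x^\star=0$. Let $\Lambda=N^{O(1)}$ be a Euclidean Lipschitz constant of $F$. By~(\ref{eq:decay}), the function $V_0(x)=\sum_{t\ge0}\|F^t(x)\|_2^2$ is finite and continuous, and it satisfies~(\ref{eq:lyap}). On $Z$, which contains the unit ball, it equals the quadratic form $P(x)=\sum_{t\ge0}\|A^tx\|_2^2$. Hence
\[
V_0=P+\|x\|_2^2\,h,\qquad h=\frac{V_0-P}{\max\{1,\|x\|_2^2\}}.
\]
Put $\gamma=1/(2+2\Lambda^2)$. If $|\tilde h-h|\le\gamma$ on an invariant set, then $V=2(P+\|x\|_2^2\tilde h)$ satisfies~(\ref{eq:lyap}) on that set, because $|V/2-V_0|\le\gamma\|x\|_2^2$ there and $\|F(x)\|_2\le\Lambda\|x\|_2$.

Since $h$ is continuous, a smooth $\tilde h$ exists on $\Rb^n$. On $\mathbf X$ we have
\[
V_0(x)=\sum_{t<6T}\|F^t(x)\|_2^2+P(F^{6T}(x)),
\]
so $h$ has a Lipschitz constant $K=N^{O(T)}$ there. Its tensor Bernstein polynomial of degree $d$ in each variable has error $O(nRK/\sqrt d)$. This is at most $\gamma$ for some $d=N^{O(T)}$.

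For the last claim, let $\tau=6T+\lceil\log_2(22nR)\rceil$ and $V(x)=\sum_{t<\tau}\|F^t(x)\|_1$. By~(\ref{eq:decay}), $V(F(x))-V(x)\le-\frac12\|x\|_1$. This function is computed by $\tau=O(T)$ copies of the controller, with $O(n)$ additional neurons per layer.
\end{proof}

\section{Smoothed complexity}
By a \emph{verifier} we mean a deterministic algorithm that receives $\theta$, performs exact operations $+,-,\times,\div$ and sign tests at unit cost, and may answer ``stable''. It may use arbitrary real constants and may depend arbitrarily on $k$, $q$ and the noise level. It is \emph{sound} if it never answers ``stable'' for an unstable loop. It may be inconclusive or fail to terminate on any input.

\begin{theorem}\label{thm:smooth}
Let $\theta=\theta^0+\sigma g$, where $g$ has independent standard Gaussian entries and $2^{-T/12}\le\sigma\le N^{-C-1}$. Fix a sound verifier. With probability tending to one as $T\to\infty$, all of the following hold:
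\begin{enumerate}
\item The loop is exponentially stable, but a change of at most $2^{-T/3}$ in one bias makes it unstable.
\item The least degree of a lifted polynomial Lyapunov function on $\mathbf X$ lies between $2^{T/(13n)}$ and $N^{O(T)}$.
\item The least number of neurons of a ReLU Lyapunov function on $\mathbf X$ lies between $T/12$ and $O(NT)$.
\item The verifier does not answer ``stable'' within $T/20$ steps.
\end{enumerate}
\end{theorem}
\begin{proof}
There are $O(N^2)$ parameters and $\epsilon/\sigma\ge N$, so $\theta\notin\Theta$ with probability $O(N^2e^{-N^2/2})$. This tends to zero, since $T\to\infty$ forces $N\to\infty$. Condition on all parameters except the first output bias $b$. The conditional density of $b$ is at most $1/\sigma\le2^{T/12}$. By Theorem~\ref{thm:stable}, the probability that $\theta$ lies in $\Theta$ and is not good is at most $2^{T/12-T/2}$. The first three claims now follow from Theorems~\ref{thm:stable} and~\ref{thm:conv} and Corollary~\ref{cor:deg}.

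For the fourth, keep the other parameters fixed and let $\tau=\lfloor T/20\rfloor$. The first $\tau$ steps of the verifier form a tree with at most $3^{\tau+1}$ nodes. Each node computes or tests a rational function of $b$ whose numerator and denominator have degree at most $2^\tau$. Remove the zeros and poles of those functions that are not identically zero. This removes at most $6^{\tau+1}$ points, and the path through the tree is constant on each remaining interval.

Intersect such an interval with the range of $b$ for which $\theta\in\Theta$. If the answer on it is ``stable'', then its length is at most $2\cdot2^{-T/3}$, by soundness and part~3 of Theorem~\ref{thm:stable} applied at its midpoint. The certified values of $b$ in this range therefore have measure at most
\[
2(6^{\tau+1}+1)2^{-T/3}\le2^{-T/6},
\]
and conditional probability at most $2^{-T/12}$.
\end{proof}

\medskip
For $q=3$ we have $N=O(n)$, $T=3^{n-3}$ and $\mathbf X=[-800,800]^n$. With $\sigma=N^{-C-1}$ this gives the bounds announced in the introduction. For $k=1$ we have $n=3$ and $T=N/3$, so the degree is at least $2^{N/117}$.

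\begin{remark}[Other perturbation models]
The proof uses only that $\theta\in\Theta$ with probability tending to one and that one bias has conditional density at most $2^{T/12}$. The conclusions therefore also hold for the uniform distribution on $\Theta$, and when the plant or the zero weights are left unperturbed.
\end{remark}

\begin{remark}[Scope]
As always in smoothed analysis, the nominal loop is chosen adversarially, so Theorem~\ref{thm:smooth} says nothing about the particular random ensemble tested in~\cite{korda}. It also does not apply to verification under a promised inverse-polynomial stability margin, since its first claim is that smoothing fails to supply such a margin. We do not settle whether stability is decidable with high probability when the plant and the network are both perturbed in every entry.
\end{remark}

\end{document}
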